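# Reconstruction from Noisy Subset Sums by Folding and by Majority

Claude

*Autonomous unpublished manuscript*

## Abstract

Dinur and Nissim proved that an $n$-bit database which answers subset-sum queries with error $o(\sqrt n)$ can be almost entirely reconstructed in polynomial time, even if a negligible fraction of the queries is answered arbitrarily. We simplify the proof, both without and with such exceptional queries.

Without them, the shortest proof we know is the Fourier argument of Dwork and Yekhanin. We reduce it to a short induction that uses only the parallelogram law.

For the full theorem we give a new analysis of the original attack: sign each random query by a majority vote, and add up the constraints. It needs no discretization, no disqualifying lemma and no union bound over candidate databases.

## 1 Introduction

Picture a registry that holds one confidential bit about each of $n$ people and reports, slightly blurred, how many ones any named group contains. An analyst has found values $c_1,\dots,c_n\in[0,1]$ that fit all the answers she received. Why should they be close to the truth?

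Had she asked about the set of all ones and the set of all zeros, the reason would be clear. She can only underestimate on the first set and only overestimate on the second, so her errors cannot cancel. She is unable to name these sets. However, a random group leans towards one of them by about $\sqrt n$ people, and we will see that this is enough.

**Two Forms of the Theorem.** The main theorem of Dinur and Nissim [1, Theorem 3] says that perturbation $o(\sqrt n)$ lets a polynomial-time adversary recover all but an arbitrarily small fraction of the bits. In its *strict* form, every answer obeys the error bound. They also assert a stronger, *relaxed* form [1, Section 3.4], in which a negligible fraction of the queries is exempt.

### 1.1 A Brief Background

**Random Queries.** The attack of [1] asks $n\log^2 n$ random queries and solves a linear program. Its analysis rounds the solution to a grid, proves an anti-concentration lemma for each distant grid point, and takes a union bound over $(n+1)^n$ points. Dwork, McSherry and Talwar [2] use LP decoding to tolerate a constant fraction of arbitrary answers. One can also decode by least squares, given a lower bound on the least singular value of the query matrix (see [6, Section 2.1]). All these arguments control the queries in every direction in which a candidate might err.

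**Structured Queries.** Dwork and Yekhanin [3] query the rows of a Sylvester–Hadamard matrix, invert the Fourier transform and apply Parseval's identity. This is the simplest proof of the strict form known to us. It does not give the relaxed form (see Section 3.3).

**Dual Certificates.** In compressed sensing, Flinth and Keiper [4, Proposition 3.4] prove stable recovery of a binary vector within $[0,1]^n$ by finding a combination of the measurements that has the right sign pattern. Their stated Euclidean error bound is too weak to give the theorem above, but its proof passes through the $\ell_1$ norm, and our Eq. (3) is that step. Their weights are affine in the measurements. Ours are signs, so one tail bound suffices and no norm has to be estimated. The correlation of a majority with each of its votes is classical [8], and its Gaussian analogue is used in one-bit compressed sensing [9].

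### 1.2 This Work

We give two independent proofs.

| Form | Earlier proofs use | The proof here uses |
|---|---|---|
| Strict | Characters of $\mathbb Z_2^k$, their orthogonality, Fourier inversion, Parseval's identity | One induction, with the parallelogram law |
| Relaxed | Anti-concentration and a net, or a bound on a random matrix | The bias of majority, and Hoeffding's inequality for $n$ averages |

The first proof is not a new attack. When unrolled, it asks the queries of [3] and runs the fast Walsh–Hadamard transform. Its gain is that one induction step replaces the construction of the matrix and all the facts about it.

The second proof establishes both forms, with the queries and the negligible failure probability of [1]. To our knowledge, the majority certificate and the resulting proof of the theorem are new. This proof keeps the linear program, so for the strict form alone the first proof is the simpler one.

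### 1.3 Organization of this paper

Section 2 recalls the model and two probability tools. Sections 3.1 and 3.2 contain the two proofs, and Section 3.3 compares their reach. Appendix A checks a standard binomial estimate.

## 2 Preliminaries

**Notation.** We write $\mathsf{neg}(n)$ for a function that is $n^{-\omega(1)}$, $\mathbf{dist}$ for Hamming distance, and $\|\cdot\|$ for the Euclidean norm. We set $\operatorname{sgn}(0)=0$. To *round* a vector is to replace its entries above $1/2$ by $1$ and the others by $0$. An entry that rounds to the wrong bit is at distance at least $1/2$ from the right one.

### 2.1 The Model

The model is that of [1].

**Definition 1.** A *database* $\mathcal D=(d,\mathcal A)$ consists of a string $d\in\{0,1\}^n$ and an answering algorithm $\mathcal A$, which may toss coins and keep a state. A *query* is a set $q\subseteq[n]$. Its exact answer is $a_q=\sum_{i\in q}d_i$, and the database returns $\mathcal A(q)$.

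**Definition 2.** $\mathcal A$ is *within $\mathcal E$ perturbation* if $|\mathcal A(q)-a_q|\le\mathcal E$ always holds. It is *almost within $\mathcal E$ perturbation* if there is a negligible $\nu(n)$ such that, in a sequence of independent uniform queries, each answer violates this bound with probability at most $\nu(n)$.

The second condition holds, for example, if in every state at most a $\nu(n)$ fraction of the queries would be answered badly.

**Definition 3 (Non-Privacy).** $\mathcal D$ is $\mathbf{poly}(n)$*-non-private* if for each constant $\varepsilon>0$ some probabilistic polynomial-time machine with access to $\mathcal A$ outputs, with probability $1-\mathsf{neg}(n)$, a string $c'$ satisfying $\mathbf{dist}(c',d)<\varepsilon n$.

Answers are rationals of polynomial length. Like [1], Section 3.2 uses the fact that a rational linear program can be solved in time polynomial in its bit length [7].

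### 2.2 Two Probability Tools

These are needed only in Section 3.2.

**Theorem 1 (Hoeffding's Inequality [5]).** *If $X_1,\dots,X_t\in[-1,1]$ are independent, each with mean at least $\mu$, then for every $\delta>0$,*
$$\Pr\Big[\frac1t\sum_{j=1}^t X_j<\mu-\delta\Big]\le e^{-t\delta^2/2}.$$

**Lemma 2 (Bias of Majority).** *If $n\ge2$ and $S$ is a sum of $n-1$ independent uniform signs, then $\mathbf E[\operatorname{sgn}(1+S)]\ge 1/\sqrt{2n}$.*

This is the usual lower bound on the central binomial coefficient (see Appendix A).

## 3 Impossibility Results

### 3.1 The Strict Form – Folding

**Theorem 3.** *If $\mathcal A$ is within $\mathcal E=o(\sqrt n)$ perturbation, then $(d,\mathcal A)$ is $\mathbf{poly}(n)$-non-private. In fact, a deterministic adversary making fewer than $4n$ non-adaptive queries errs on at most $16\mathcal E^2$ bits.*

A *signed sum* of a vector $z$ is a number $\sum_i s_iz_i$ with all $s_i\in\{-1,1\}$.

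**Lemma 4 (Folding Lemma).** *Let $N$ be a power of two and $z\in\mathbb R^N$. From $N$ predetermined signed sums of $z$, each known to within $\Delta$, one can compute a vector $x$ with $\|x-z\|\le\Delta$ in $O(N\log N)$ arithmetic operations.*

*Proof.* For $N=1$, output the estimate of $z_1$. Otherwise cut $z$ into halves, $z=(u,v)$. Every signed sum of $u+v$ or of $u-v$ is a signed sum of $z$. So two recursive calls of size $N/2$ give
$$y=u+v+f,\qquad y'=u-v+g,\qquad\text{where } \|f\|,\|g\|\le\Delta .$$
Output $x=\big(\frac{y+y'}2,\frac{y-y'}2\big)$, which takes $O(N)$ further operations. Then
$$\|x-z\|^2=\Big\|\frac{f+g}2\Big\|^2+\Big\|\frac{f-g}2\Big\|^2=\frac{\|f\|^2+\|g\|^2}2\le\Delta^2.\qquad\square$$

*Proof of Theorem 3.* Pad $d$ with zeros to a length $N<2n$ that is a power of two. Each signed sum has the form $a_q-a_{[n]\setminus q}$, so two queries give it to within $2\mathcal E$. Apply Lemma 4 and round. The squared error before rounding is at most $4\mathcal E^2$, and each wrong bit contributes at least $1/4$ to it. Hence at most $16\mathcal E^2=o(n)$ bits are wrong. $\square$

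### 3.2 The Full Theorem – Majority

**Theorem 5.** *If $\mathcal A$ is almost within $\mathcal E=o(\sqrt n)$ perturbation, then $(d,\mathcal A)$ is $\mathbf{poly}(n)$-non-private. In fact, with probability $1-\mathsf{neg}(n)$, an adversary making $\lceil n\log^2n\rceil$ independent uniform queries errs on at most $24\mathcal E\sqrt n$ bits.*

*Proof.* We use the attack of [1], phrased as a minimization so that $\mathcal E$ need not be known.

> **[Query Phase]** Draw $t=\lceil n\log^2n\rceil$ independent uniform sets $q_1,\dots,q_t\subseteq[n]$, and obtain their answers $\tilde a_1,\dots,\tilde a_t$.
>
> **[Weeding Phase]** By linear programming, find $c\in[0,1]^n$ minimizing $\max_j\big|\tilde a_j-\sum_{i\in q_j}c_i\big|$.
>
> **[Rounding Phase]** Round $c$ and output the result $c'$.

Except with probability $t\nu(n)=\mathsf{neg}(n)$, all answers are within $\mathcal E$. In that case $d$ has objective value at most $\mathcal E$, hence so does $c$, and
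$$\Big|\sum_{i\in q_j}(d_i-c_i)\Big|\le2\mathcal E\qquad\text{for all } j.\tag{1}$$

We now choose signs with which to add these constraints. Put $b_i=2d_i-1$. Given a query $q$, let entry $i$ vote $b_i$ if $i\in q$ and $-b_i$ otherwise. Let $w(q)$ be the sign of the sum of the $n$ votes, and set
$$m_i=\frac1t\sum_{j=1}^t b_i\,w(q_j)\,\mathbf 1[i\in q_j].$$

For uniform $q$ the votes are independent uniform signs. So, given $i\in q$, the product $b_iw(q)$ is distributed as $\operatorname{sgn}(1+S)$ in Lemma 2. Each of the $t$ independent terms of $m_i$ therefore has mean at least $\frac12\cdot\frac1{\sqrt{2n}}\ge\frac1{3\sqrt n}$. By Theorem 1, except with probability $ne^{-t/(72n)}=\mathsf{neg}(n)$,
$$m_i\ge\frac1{6\sqrt n}\qquad\text{for all } i.\tag{2}$$

Since $c_i\in[0,1]$, we have $|d_i-c_i|=b_i(d_i-c_i)$. Thus (1) and (2) give
$$\frac1{6\sqrt n}\sum_i|d_i-c_i|\;\le\;\sum_i m_i\,|d_i-c_i|\;=\;\frac1t\sum_{j=1}^t w(q_j)\sum_{i\in q_j}(d_i-c_i)\;\le\;2\mathcal E.\tag{3}$$
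Each wrong bit has $|d_i-c_i|\ge1/2$, so $\mathbf{dist}(c',d)\le24\mathcal E\sqrt n=o(n)$. $\square$

The signs $w(q_j)$ depend on $d$, but they occur only in the analysis. Event (2) does not involve the answers, so errors within $\mathcal E$ may be chosen maliciously, even after all the queries have been seen. The proof uses nothing about $c$ except (1) and $c\in[0,1]^n$, so it also covers every feasible point of the original linear program in [1].

### 3.3 A Closer Look at the Relaxed Form

The queries of [3] and of Section 3.1 form a fixed list of $O(n)$ sets. This is a negligible fraction of all queries, so in the relaxed form the database may answer every one of them with $0$.

If the exempt queries are fixed beforehand, there is an easy repair. Choose independent uniform signs $\rho_i$ and reconstruct the vector $(\rho_id_i)$ instead of $d$. Each query is then uniformly distributed, and a union bound shows that with probability $1-\mathsf{neg}(n)$ none is exempt.

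This repair fails against a database that uses its state. The first query reveals $\rho$, and with it the whole list. The database can answer the rest of that list with $0$ and all other queries exactly. It is then almost within $0$ perturbation, yet the adversary learns only one subset sum. Theorem 5 covers such databases because its queries are independent.

## References

[1] I. Dinur and K. Nissim, *Revealing information while preserving privacy*, PODS 2003: 202–210. Numbering follows the version of December 21, 2004.

[2] C. Dwork, F. McSherry and K. Talwar, *The price of privacy and the limits of LP decoding*, STOC 2007: 85–94.

[3] C. Dwork and S. Yekhanin, *New efficient attacks on statistical disclosure control mechanisms*, CRYPTO 2008: 469–480.

[4] A. Flinth and S. Keiper, *Recovery of binary sparse signals with biased measurement matrices*, arXiv:1801.03381, 2018.

[5] W. Hoeffding, *Probability inequalities for sums of bounded random variables*, Journal of the American Statistical Association 58: 13–30, 1963.

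[6] S. P. Kasiviswanathan, M. Rudelson and A. Smith, *The power of linear reconstruction attacks*, SODA 2013; arXiv:1210.2381.

[7] L. G. Khachiyan, *A polynomial algorithm in linear programming*, Soviet Mathematics Doklady 20: 191–194, 1979.

[8] R. O'Donnell, **Analysis of Boolean Functions**, Cambridge University Press, 2014.

[9] Y. Plan and R. Vershynin, *Robust 1-bit compressed sensing and sparse logistic regression: a convex programming approach*, IEEE Transactions on Information Theory 59(1): 482–494, 2013.

## A The Bias of Majority

*Proof of Lemma 2.* Let $r=\lfloor n/2\rfloor$. By symmetry $\Pr[S<-1]=\Pr[S>1]$, so for either parity of $n$,
$$\mathbf E[\operatorname{sgn}(1+S)]=\Pr\big[S\in\{0,1\}\big]=\binom{2r}{r}4^{-r}=\prod_{k=1}^r\Big(1-\frac1{2k}\Big).$$
Since $(1-\frac1{2k})^2\ge\frac{k-1}k$, the square of this product is at least $\frac14\prod_{k=2}^r\frac{k-1}k=\frac1{4r}\ge\frac1{2n}$. $\square$
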